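\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\pr}{{\rm pr}}
\newcommand{\reg}{{\rm reg}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}

\title{On Double Robustness Without a Doubly Robust Estimating Function
Under Missingness Not at Random With a Shadow Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the mean of a bounded outcome is to be estimated from data missing not at random, with the help of a shadow variable. Weighting requires a model for the response probability, and regression requires a model for the outcome law in the whole population. We show that the two can be combined into a doubly robust estimator even when no doubly robust estimating function exists. The estimator is the median of a regression estimator and two weighted estimators whose biases have opposite signs whenever the outcome model is correct. Let the log odds of response be linear in the outcome, with an intercept and a slope that are bounded but otherwise arbitrary functions of the covariates. For compact working models with nonzero slope and a complete shadow variable, the median is root-$n$ consistent if either model is correct and is fitted at that rate, uniformly over the errors of the other. Conversely, with a continuous covariate and constant working values, uniform root-$n$ double robustness is possible only if such a pair of weighted estimators exists. Unless some function of the shadow variable is conditionally unbiased for the outcome, no estimator with this property is asymptotically linear under logistic response, and none exists under probit response with an unknown nonzero slope. For one-parameter response families and a finite shadow variable satisfying a rank condition, we also find the smallest order of local bias that a doubly robust estimator can have.
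\end{abstract}

\section{Introduction}

A doubly robust estimator uses two working models and remains valid when one of them fails. The standard constructions start from a doubly robust estimating function, that is, one function of the data that is unbiased under both models (Scharfstein et al., 1999; Bang \& Robins, 2005). The question of when double robustness is possible has accordingly been studied as a question about estimating functions and influence functions (Robins \& Rotnitzky, 2001; Rotnitzky et al., 2021; Ying, 2024). We show that the two questions have different answers for data missing not at random, even if root-$n$ consistency is required to hold uniformly and nothing is assumed about smoothness in the covariates or their dimension.

Our setting is that of a shadow variable, a fully observed proxy of the outcome that carries no information about response once the outcome and covariates are given (D'Haultfoeuille, 2010; Wang et al., 2014; Miao et al., 2024). Let $Y$ be an outcome in a compact interval $\cY$, observed only if $R=1$. Let $X$ be covariates and $Z$ the shadow variable. The data are independent copies of $O=(X,Z,R,RY)$, and the target is $\mu=E(Y)$.

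\begin{assumption}\label{a1}
(i) $Z\indep R\mid (Y,X)$; (ii) $\pr(R=1\mid Y=y,X=x)=\pi\{y;t(x)\}$, where $t(\cdot)$ is an unknown measurable function with values in $\mathbb R^d$. The known function $\pi$ takes values in $(0,1)$, and it and its derivatives of all orders in $t$ are continuous on $\cY\times\mathbb R^d$.
\end{assumption}

The main examples, for a distribution function $G$, are
\begin{align}
\pi(y;t)&=G(t_1+t_2y),\label{two}\\
\pi(y;t)&=G(t+\gamma y),\qquad \gamma\text{ known}.\label{one}
\end{align}
When $G$ is logistic, $t_1(x)$ in \eqref{two} determines the baseline propensity score and $t_2(x)y$ is the log odds ratio of response.

Two estimators are natural. The weighted estimator of Wang et al. (2014) uses a response model $t(x;\alpha)$. The regression estimator uses an outcome model for $F_x$, the law of $(Y,Z)$ given $X=x$ in the whole population; under identification conditions, the shadow variable allows this model to be fitted without a correct response model (Zhao \& Shao, 2015; Zhao \& Ma, 2022). Each estimator can be inconsistent if its own model is wrong. Miao \& Tchetgen Tchetgen (2016) obtained three doubly robust estimators by changing the pair of models. They modelled the outcome among respondents only, and they required the log odds ratio, including its dependence on $x$, to be correctly specified. They also proposed goodness-of-fit tests, and cautioned that these would miss departures in some directions.

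The two original models can be combined in a linear way if there is a square integrable $h$ with
\begin{equation}\label{rep}
E\{h(Z)\mid Y\}=Y
\end{equation}
within each covariate stratum. Such an $h$ is called a representer. It identifies $\mu$ with no restriction on the response probability, and it yields a doubly robust estimating function (Li et al., 2023; Bennett et al., 2023). However, a continuous outcome has no representer when the shadow variable follows a logistic or a Poisson log-linear regression on it.

In this paper we treat the case without a representer. The shadow variable can then be used to control the sign of the bias of a weighted estimator. We construct one weighted estimator that can only be biased upwards, and one that can only be biased downwards, when the outcome model is correct. The median of these two and the regression estimator is doubly robust. For logistic response and a complete shadow variable, with a nonzero working slope, the construction tolerates arbitrary bounded errors in both the baseline propensity score and the slope of the log odds ratio. Section 2 gives these results. Section 3 shows, at constant working values, that such a pair is necessary for uniform double robustness, that asymptotically linear estimators cannot replace the median, and that probit response with an unknown slope admits no uniformly doubly robust estimator. Proofs are in the Appendix.

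\section{A doubly robust median estimator}

Consider first one covariate stratum, with working values $s$ for $t(x)$ and $F$ for $F_x$. For a function $h$ of the shadow variable, let
\[
U(O;s,h)=\frac{R\{Y-h(Z)\}}{\pi(Y;s)}+h(Z).
\]
If the true response parameter is $t$ and the true outcome law is $F$, the mean of $U$ is $E_F(Y)+b(t;h)$, where
\begin{equation}\label{bias}
b(t;h)=E_F[r_t(Y)\{Y-h(Z)\}],\qquad r_t(y)=\frac{\pi(y;t)}{\pi(y;s)}-1 .
\end{equation}
When $t=s$, the function $U$ is unbiased under every outcome law. It is thus a doubly robust estimating function if $b(t;h)=0$ for all $t$. We replace these equations by inequalities.

\begin{definition}
A pair $(h^-,h^+)$ is a bracket of radius $\rho$ at $(s,F)$ if
\begin{equation}\label{bracket}
b(t;h^-)\le 0\le b(t;h^+)\qquad(|t-s|\le\rho).
\end{equation}
Let $\cW$ be a set of working values with $s$ in a compact set. Brackets $h^\pm(z;s,F)$ on $\cW$ have order $q\ge2$ if they are jointly measurable and, for one constant $C$, satisfy $|h^\pm|\le C$ and $|b(t;h^\pm)|\le C|t-s|^q$ for $|t-s|\le\rho$.
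\end{definition}

A bracket is computed from the working values and involves no unknown quantity. Let $\widehat t(x)$ and $\widehat F_x$ be fitted on a separate sample, with values in $\cW$. Write $\widehat E$ for the average over the remaining $n$ observations, and put
\[
\widehat\mu^\pm=\widehat E\bigl(U[O;\widehat t(X),h^\pm\{\,\cdot\,;\widehat t(X),\widehat F_X\}]\bigr),\qquad
\widehat\mu_\reg=\widehat E\{E_{\widehat F_X}(Y)\}.
\]
The proposed estimator is
\begin{equation}\label{med}
\widehat\mu={\rm median}(\widehat\mu^-,\widehat\mu^+,\widehat\mu_\reg).
\end{equation}
If the response model is correct, two of the three estimators are consistent, and so is their median. If the outcome model is correct, the regression estimator is consistent and the other two fall asymptotically on either side of it. To quantify this, let $\|\cdot\|_1$ be the total variation norm and define the errors of the fitted models by
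\[
\epsilon=\{E|\widehat t(X)-t(X)|^q\}^{1/q},\qquad \eta=(E\|\widehat F_X-F_X\|_1^2)^{1/2}.
\]

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, suppose that brackets of radius $\rho<\infty$ and order $q$ are used, and that $|\widehat t(x)-t(x)|\le\rho$ for all $x$. Then, conditionally on the fitted models,
\begin{equation}\label{risk}
E|\widehat\mu-\mu|\le C\{n^{-1/2}+\epsilon\eta+\min(\epsilon^q,\eta)\},
\end{equation}
where $C$ does not depend on $n$, the fitted models or the law of the data.
\end{theorem}

Since $\epsilon\le\rho$ and $\eta\le2$, the bound is at most a multiple of $n^{-1/2}+\min(\epsilon,\eta)$. Hence $\widehat\mu$ is root-$n$ consistent if either model is correct and is fitted at that rate. The other fitted model need not converge. The main task is to show that brackets exist. Call $Z$ complete under $F$ if $E_F\{r(Y)\mid Z\}=0$, for a bounded $r$, implies $r(Y)=0$ almost surely.

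\begin{theorem}\label{t2}
Let $\cW=S\times\cF$, where $S$ is compact and $\cF$ is compact in total variation. Brackets of order $2$ exist on $\cW$:
\begin{enumerate}
\item[(i)] for every finite radius, in model \eqref{two} with logistic $G$, if $s_2\ne0$ on $S$ and, under each $F\in\cF$, $Y$ has infinite support and $Z$ is complete;
\item[(ii)] for some positive radius, for any $\pi$, if at each $(s,F)\in\cW$ the $d(d+3)/2$ first and second partial derivatives of $r_t(Y)$ at $t=s$ have linearly independent conditional means given $Z$;
\item[(iii)] for every finite radius, in model \eqref{one} with $G'$ positive and log-concave, if there is a bounded function $v$ such that $E_F\{v(Z)\mid Y=y\}-y$ is nondecreasing in $y$ for each $F\in\cF$.
\end{enumerate}
In cases (i) and (ii) the brackets can be chosen to depend on $Z$ only through a finite partition of its range, and to satisfy $\pm b(t;h^\pm)\ge|t-s|^2$.
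\end{theorem}

All of these conditions concern the working models. In case (i), a known bound on $|t(x)|$ determines a sufficient radius, and neither $t_1(x)$ nor $t_2(x)$ need be correctly modelled when the outcome model is correct. Case (ii) is a rank condition suited to a discrete shadow variable; in model \eqref{two} it needs at least five levels. Case (iii) covers the logistic, probit and complementary log-log links, and its brackets are explicit. With $w(y)=G'(s+\gamma y)/G(s+\gamma y)$ and $\gamma\ge0$, they are
\begin{equation}\label{explicit}
h^-(z)=\frac{E_F\{w(Y)Y\}}{E_F\{w(Y)\}},\qquad
h^+(z)=v(z)+\frac{E_F[w(Y)\{Y-v(Z)\}]}{E_F\{w(Y)\}},
\end{equation}
whatever the radius. For $\gamma<0$ the two are interchanged.

\begin{example}\label{ex1}
Let the working density of $Y$ on $[0,1]$ be proportional to $\exp(b_1y)$, and let $Z$ given $Y=y$ be Poisson with mean $\lambda=\exp(b_2+b_3y)$. The coefficients may depend on $x$, and range over a compact set with $b_3\ne0$. They can be fitted without a response model: $(b_2,b_3)$ by Poisson regression among respondents, and $b_1$ from $E(Z\mid X)$, which is strictly monotone in $b_1$. Polynomials in $\lambda$ are dense in $C[0,1]$, so $Z$ is complete and case (i) applies. There is no representer. Indeed, for square integrable $h$, the Cauchy--Schwarz inequality shows that $e^{-\lambda}\sum_zh(z)\lambda^z/z!$ is entire in $\lambda$. As a function of $y$ it therefore has an imaginary period, and cannot equal $y$.
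\end{example}

\begin{example}\label{ex2}
Instead let $Z$ be binary, with log odds $b_2+b_3y$ and $b_3>0$. Case (iii) applies with $v(z)=z/c$, where $c>0$ is a lower bound for the derivative of $\pr(Z=1\mid Y=y)$. There is again no representer, because this probability is not linear in $y$.
\end{example}

The difference $\widehat\mu^+-\widehat\mu^-$ is a goodness-of-fit statistic for the response model. In cases (i) and (ii), the proof of Theorem \ref{t1} gives
\[
2\epsilon^2-C\epsilon\eta\le E(\widehat\mu^+-\widehat\mu^-)\le C(\epsilon^2+\epsilon\eta),
\]
and the variance is $O(n^{-1})$. Thus $n^{1/2}(\widehat\mu^+-\widehat\mu^-)$ is bounded in probability if $\epsilon=O_p(n^{-1/2})$. If instead $\eta=O_p(n^{-1/2})$, it diverges whenever $n^{1/4}\epsilon\to\infty$. With a correct outcome model, one scalar statistic therefore detects errors in $t(x)$ in every direction within the radius, whatever the dimension of $X$. If $\epsilon$ stays away from zero, then $\widehat\mu=\widehat\mu_\reg$ with probability tending to one.

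Confidence limits can be combined in the same way. Suppose that each of the three estimators in \eqref{med} is asymptotically normal about its own limit, with a consistent standard error that allows for the fitting of the models. If either fitted model is consistent, at least two of the limits are no larger than $\mu$ and at least two are no smaller. Form the three $97.5\%$ Wald intervals, and take the median of their lower ends and the median of their upper ends. By Bonferroni's inequality the resulting interval has asymptotic coverage at least $95\%$. It is no longer than the longest of the three.

\section{Limits of double robustness}

For the converse we use a simple experiment. Let $X$ be uniform on $[0,1]$, and fix working values $(s,F)$ and a radius $0<\rho<\infty$, all known to the analyst. Under Assumption \ref{a1}, define
\begin{align*}
\cM_1&=\{t(x)=s\text{ and }1/2\le dF_x/dF\le2\text{ for all }x\},\\
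\cM_2&=\{F_x=F\text{ and }|t(x)-s|\le\rho\text{ for all }x\}.
\end{align*}
The response model is correct in $\cM_1$, and the outcome model is correct in $\cM_2$. Let $P^*$ be the law that belongs to both. Call an estimator $\widetilde\mu$ uniformly doubly robust if
\begin{equation}\label{udr}
\limsup_{n\to\infty}\ \sup_{\cM_1\cup\cM_2}n^{1/2}E|\widetilde\mu-\mu|<\infty .
\end{equation}
An impossibility result for this experiment also holds for any working models that contain the constants $s$ and $F$.

\begin{theorem}\label{t3}
\begin{enumerate}
\item[(i)] A uniformly doubly robust estimator exists if and only if there is a square integrable bracket of radius $\rho$ at $(s,F)$. The median \eqref{med} is then such an estimator.
\item[(ii)] A uniformly doubly robust estimator that is asymptotically linear at $P^*$ exists if and only if some square integrable $h$ has $b(t;h)=0$ for all $|t-s|\le\rho$.
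\item[(iii)] In model \eqref{two} or \eqref{one}, with $G$ real analytic and a nonzero working slope, the condition in (ii) holds if and only if $F$ has a representer.
\end{enumerate}
\end{theorem}

In Example \ref{ex1} with logistic response, double robustness is therefore attainable, but not by any asymptotically linear estimator. The same is true in Example \ref{ex2} for the three links named above and $\gamma\neq0$.

Overidentification is essential. Write $\dot r$ for the gradient of $r_t$ at $t=s$. Both members of a bracket satisfy $E_F[\dot r(Y)\{Y-h(Z)\}]=0$, since $b(t;h^\pm)$ has an extremum at $s$. If these $d$ equations determine $h$, then $h^+=h^-$, and the bracket is a doubly robust estimating function. This happens in model \eqref{one} without a shadow variable when $G'>0$, so the two levels in Example \ref{ex2} cannot be reduced to one.

The finite radius in Theorem \ref{t2}(i) is also essential. Wang \& Louis (2003) showed that the logistic function satisfies $\int G(2u+c)g(c)\,dc=G(u)$ for a positive density $g$. If $b(t;h^+)\ge0$ for all $t$, integration against $g$ forces $b(t;h^+)=0$ on the line $t_2=2s_2$. Lemma \ref{l4} in the Appendix then shows that $h^+$ is a representer. For the probit link, no radius is small enough.

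\begin{theorem}\label{t4}
Consider model \eqref{two} with $G=\Phi$ and $s_2\ne0$, and suppose that $F$ has no representer. For every $\rho>0$, no estimator is uniformly doubly robust. If $Z$ has finitely many levels, no estimator is even uniformly consistent on $\cM_1\cup\cM_2$. Both statements remain true when $\cM_2$ is restricted to laws whose slope $t_2(x)$ is constant in $x$.
\end{theorem}

The reason is that a small normal perturbation of a probit intercept is equivalent to a change of slope, and bounded perturbations can imitate a normal one to any order. A logistic curve cannot be reproduced by bounded perturbations; this is Lemma \ref{l1}.

We finally ask whether \eqref{risk} can be improved when both models are slightly wrong. Let $\mathcal N(\epsilon,\eta)$ contain the laws with $X$ uniform, $|t(x)-s|\le\epsilon$ and $\|F_x-F\|_1\le\eta$ for all $x$. For $d=1$, write $r^{(j)}$ for the $j$th derivative of $r_t$ at $t=s$.

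\begin{theorem}\label{t5}
Let $d=1$ and $r^{(1)}>0$ on $\cY$, and let $Z$ have $L\ge2$ levels. Suppose that the equations $E_F[r^{(j)}(Y)\{Y-h_0(Z)\}]=0$ $(j=1,\ldots,L)$ have a unique solution $h_0$, and that $h_0$ fails the equation for $j=L+1$. Put $q=2\lfloor L/2\rfloor$.
\begin{enumerate}
\item[(i)] For small enough $\rho$ there is a bracket of order $q$ at $(s,F)$. The corresponding median is uniformly doubly robust, and it satisfies \eqref{risk} on $\mathcal N(\epsilon,\eta)$ for all $\epsilon\le\rho$ and all $\eta$.
\item[(ii)] For every $\rho>0$ there is a $c>0$ such that every estimator that is uniformly consistent on $\cM_2$ satisfies, for all small enough $\epsilon$ and $\eta$,
\[
\liminf_{n\to\infty}\ \sup_{\mathcal N(\epsilon,\eta)}E|\widetilde\mu-\mu|\ge c\{\epsilon\eta+\min(\epsilon^q,\eta)\}.
\]
\end{enumerate}
\end{theorem}

The median thus has the smallest order of bias among doubly robust estimators, without knowledge of $\epsilon$ or $\eta$. The linear estimator $\widehat E\{U(O;s,h_0)\}$ has bias $O(\epsilon\eta+\epsilon^{L+1})$, but it is not doubly robust. Exact double robustness lowers the exponent by one when $L$ is even, and by two when $L$ is odd.

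\section{Relation to earlier estimators and comparisons}

The estimators of Miao \& Tchetgen Tchetgen (2016) and Miao et al. (2024) are asymptotically normal, and they need neither overidentification nor a bound on the error of the baseline propensity score. They require a correct parametric log odds ratio, and their outcome model describes respondents. Under Theorem \ref{t2}(i), the median requires only that the log odds be linear in $y$ with bounded coefficients, and its outcome model describes the population of interest. Neither set of assumptions contains the other.

Following Severini \& Tripathi (2012), Li et al. (2023) showed that a representer is necessary for root-$n$ estimation when the response probability is unrestricted. The doubly robust procedures of Bennett et al. (2023) assume that one exists. A representer is a bracket with $h^+=h^-$, so their estimating function corresponds to the case in which our two weighted estimators coincide.

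Lewbel et al. (2023) obtained double robustness by weighting two moment estimators according to their overidentification statistics. Their approach relies on the moment conditions of the wrong model being violated. In general a wrong model can satisfy any given finite set of such conditions. Theorem \ref{t2} supplies a single moment condition whose violation bounds the bias of weighting whenever the outcome model is correct, and this gives the uniform rate. Its second-order form is related to the test for neglected heterogeneity of Chesher (1984). Testa et al. (2025) confine an estimator that is already doubly robust to the interval between the weighted and regression estimators. Dorn et al. (2025) use biases of known sign to keep sensitivity bounds valid under misspecification.

The duality behind Theorem \ref{t3}(i) belongs to the theory of linear functionals on convex classes (Donoho \& Liu, 1991). Nonlinear estimators are known to be needed on unions of such classes (Cai \& Low, 2004), and Juditsky \& Nemirovski (2020) build them from minima and maxima of affine estimators. Our reduction to mixtures follows Robins \& Ritov (1997). The classes $\mathcal N(\epsilon,\eta)$ and the lower bound $\epsilon\eta$ follow Balakrishnan et al. (2023) and Jin \& Syrgkanis (2025); the additional term in Theorem \ref{t5} is the cost of not knowing which model is correct. Mackey et al. (2018) found a different obstruction caused by normality, to higher-order orthogonality in partially linear regression.

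\section{Discussion}

The absence of a doubly robust estimating function does not imply that double robustness is impossible. In an overidentified model, the relevant condition can be a system of inequalities such as \eqref{bracket}. The proofs of Theorem \ref{t1} and of cases (i) and (ii) of Theorem \ref{t2} apply unchanged to the mean of any bounded function of $(Y,Z)$.

Our results concern rates. The constant in \eqref{risk} may be large if the shadow variable is weak or the radius is wide, and we have not studied finite-sample performance. For a finite partition of $Z$ the constraints \eqref{bracket} are linear, so minimizing the working variance of $U$ over brackets is a convex problem. Unbounded outcomes, and the optimal exponent for $d\ge2$, remain open.

\appendix
\section*{Appendix}

The letters $C$ and $c$ denote positive constants that may change from line to line, except where $c$ is a variable of integration.

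\subsection*{Proof of Theorem \ref{t1}}

Let $\mu^\pm$ and $\mu_\reg$ be the means of the three estimators given the fitted models. Given $X=x$, the bias of $U$ is \eqref{bias} with $s=\widehat t(x)$, $t=t(x)$ and the expectation taken under $F_x$. Since $|r_t|\le C|t-s|$ and $Y-h^\pm$ is bounded, replacing $F_x$ by $\widehat F_x$ changes this by at most $C|\widehat t(x)-t(x)|\,\|\widehat F_x-F_x\|_1$. The Cauchy--Schwarz inequality and the definition of the brackets give
\[
-C\epsilon\eta\le\pm(\mu^\pm-\mu)\le C(\epsilon^q+\epsilon\eta),\qquad|\mu_\reg-\mu|\le C\eta .
\]
The median $m$ of $(\mu^-,\mu^+,\mu_\reg)$ lies between the minimum and the maximum of any two of them. Using $\mu^-$ and $\mu^+$ gives $|m-\mu|\le C(\epsilon^q+\epsilon\eta)$. Using $\min(\mu^+,\mu_\reg)\le m\le\max(\mu^-,\mu_\reg)$ gives $|m-\mu|\le C(\eta+\epsilon\eta)$. Finally, $|\widehat\mu-m|$ is at most the sum of the absolute deviations of the three estimators from their means. Each estimator is an average of $n$ bounded independent terms, so $E|\widehat\mu-m|\le Cn^{-1/2}$. \qed

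\subsection*{Proof of Theorem \ref{t2}}

Case (i) rests on the following property of the logistic function $G$.

\begin{lemma}\label{l1}
Let $H$ be a nonnegative measure on a bounded subset of $\mathbb R^2\setminus\{(0,1)\}$ with $\int\{c^2+(k-1)^2\}\,dH(c,k)<\infty$. Let $p$ be a polynomial of degree at most two that is nonnegative on $\mathbb R$, and put
\[
D(u;c,k)=G(c+ku)-G(u)-\{c+(k-1)u\}G'(u).
\]
Suppose that, for some real $a_0$ and $a_1$,
\begin{equation}\label{levy}
\int D(u;c,k)\,dH+p(u)G''(u)+(a_0+a_1u)G'(u)=0
\end{equation}
on an infinite bounded set of real $u$. Then $H=0$ and $p=0$.
\end{lemma}

\begin{proof}
The function $G$ is holomorphic for $|{\rm Im}\,u|<\pi$. On compact subsets of a narrow strip around the real line, $|D|\le C\{c^2+(k-1)^2\}$. The left side of \eqref{levy} is therefore holomorphic in that strip, and it vanishes for all real $u$. In steps 1 to 3, limits are taken as $u\to-\infty$, where $G$, $G'$ and $G''$ are all asymptotic to $e^u$.

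\emph{Step 1.} For $k\ge1/2$ and $u$ below a fixed threshold, $D\ge0$, because $G$ is convex on $(-\infty,0]$. The set $\{k<1/2\}$ has finite measure, and on it $D\ge-C|u|e^u$. Divide \eqref{levy} by $|u|e^u$. The last term is bounded and the first two are bounded below, so both are bounded. Hence $p(u)=O(|u|)$, and the nonnegative polynomial $p$ is constant. Moreover $D/(|u|e^u)$ tends to $+\infty$ if $k<1$, and to $k-1$ if $k\ge1$. Fatou's lemma gives $H(k<1)=0$ and $\int(k-1)\,dH<\infty$.

\emph{Step 2.} We may now split the integral and rewrite \eqref{levy}, with a new constant $a_2$, as
\begin{equation}\label{split}
N(u):=\int\{G(c+u)-G(c+ku)\}\,dH=\Psi(u)+a_2uG'(u),
\end{equation}
where
\[
\Psi(u)=\int\{G(c+u)-G(u)-cG'(u)\}\,dH+pG''(u)+a_0G'(u).
\]
The function $\Psi$ is holomorphic for $|{\rm Im}\,u|<\pi$. For sufficiently negative $u$ it equals the convergent series $\sum_{j\ge1}(-1)^{j-1}\psi_je^{ju}$, with
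\[
\psi_j=\int(e^{jc}-1-jc)\,dH+pj^2+a_0j .
\]
For $u<0$, the integrand of $N$ lies between $0$ and $e^{c+u}\min\{1,(k-1)|u|\}$. Dominated convergence gives $N(u)/(|u|e^u)\to0$, so $a_2=0$. Then $e^{-u}N(u)$ is bounded, and Fatou's lemma gives $\int_{k>1}e^c\,dH<\infty$. Thus $H(k>1)$ is finite, and
\begin{equation}\label{lattice}
\int_{k>1}G(c+ku)\,dH=\int_{k>1}G(c+u)\,dH-\Psi(u).
\end{equation}

\emph{Step 3.} For sufficiently negative $u$, the right side of \eqref{lattice} is a power series in $e^u$, and so is the contribution of integer $k$ to the left side. The contribution $N_1(u)$ of noninteger $k$ is therefore also such a series. If $H$ gives mass to noninteger $k$, then $N_1>0$, so $e^{-ju}N_1(u)$ has a finite nonzero limit for some integer $j$. Fatou's lemma excludes mass on noninteger $k<j$. Dominated convergence over $k>j$ then shows that the limit is zero, a contradiction. Hence $H$ is carried by finitely many integer values of $k$.

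\emph{Step 4.} Suppose that the largest value with positive mass is $K\ge2$, and let $V(u)=\int_{k=K}G(c+Ku)\,dH$. By \eqref{lattice}, $V$ extends holomorphically to the strip $|{\rm Im}\,u|<\pi/(K-1)$. For large $|{\rm Re}\,u|$, the integral defining $V$ is holomorphic and has period $2\pi i/K$. It tends uniformly to $0$ as ${\rm Re}\,u\to-\infty$, and to $H(k=K)$ as ${\rm Re}\,u\to+\infty$. The strip is wider than one period, so by the identity theorem $V$ extends periodically to a bounded entire function. Liouville's theorem gives $H(k=K)=0$, a contradiction.

\emph{Step 5.} Now $H$ is carried by $\{k=1,c\ne0\}$, and \eqref{split} gives $\Psi=0$. Therefore
\[
0=\psi_2-2\psi_1=\int(e^c-1)^2\,dH+2p,
\]
so $H=0$ and $p=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For $0\le\lambda\le\rho$ and a unit vector $\theta$, Taylor's formula gives
\[
r_{s+\lambda\theta}=\lambda\theta^T\dot r+\lambda^2\omega_{\lambda,\theta},\qquad
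\omega_{\lambda,\theta}(y)=\int_0^1(1-a)\frac{\theta^T\nabla_t^2\pi(y;s+a\lambda\theta)\theta}{\pi(y;s)}\,da .
\]
The function $\omega$ is jointly continuous in $(y,s,\lambda,\theta)$. In cases (i) and (ii) we first find, at each $(s,F)$, bounded functions $g(z)\in\mathbb R^d$ and $h_1(z)\in\mathbb R$ such that
\begin{equation}\label{cert}
E_F(\dot rg^T)=I,\qquad E_F(\dot rh_1)=0,\qquad E_F(\omega_{\lambda,\theta}h_1)\ge1\quad\text{for all }(\lambda,\theta).
\end{equation}

\begin{enumerate}
\item Construction in case (i). As $\Pi$ ranges over the probability measures on the compact set of pairs $(\lambda,\theta)$, the functions $\int\omega\,d\Pi$ form a compact convex subset of $C(\cY)$. Their conditional means given $Z$ form a compact convex set $\mathcal K$ of integrable functions of $Z$. Let $\mathcal V$ be the span of the components of $E_F(\dot r\mid Z)$.

If $\mathcal K$ met $\mathcal V$, completeness would give $\int\omega\,d\Pi=a^T\dot r$ on the support of $Y$, for some $\Pi$ and $a$. Multiply by $\pi(y;s)$, put $u=s_1+s_2y$, and write $t_1+t_2y=c+ku$ for $t=s+\lambda\theta$. This gives \eqref{levy}, with $H$ the image of $\lambda^{-2}\Pi$ on $\{\lambda>0\}$, and with $p=\int_{\lambda=0}(\theta_1+\theta_2y)^2\,d\Pi/2$. Lemma \ref{l1} forces $\Pi=0$, which is impossible.

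The Hahn--Banach theorem in $L^1$ now gives a bounded $h_1$ that annihilates $\mathcal V$ and has inner product at least one with every element of $\mathcal K$. The components of $\dot r=\{1-\pi(y;s)\}(1,y)^T$ have linearly independent conditional means by completeness, so $g$ also exists.

\item Construction in case (ii). Linear independence gives $g$, and a bounded $h_1$ with $E_F(\dot rh_1)=0$ and $E_F(h_1\nabla_t^2r_t|_{t=s})=4I$. Then $E_F(\omega_{0,\theta}h_1)=2$, and \eqref{cert} holds for small $\rho$ by continuity.

\item From \eqref{cert} to brackets. Replace $g$ and $h_1$ by uniformly close functions with finitely many values. For $(s',F')$ near $(s,F)$, with $\dot r$ and $\omega$ now evaluated at $s'$, the matrix $M=E_{F'}(\dot rg^T)$ is close to $I$. Put
\[
h_2=h_1-g^TM^{-1}E_{F'}(\dot rh_1),\qquad h_3=g^TM^{-1}E_{F'}(\dot rY).
\]
Then $E_{F'}(\dot rh_2)=0$ and $E_{F'}\{\dot r(Y-h_3)\}=0$. If the approximation and the neighbourhood are close enough, also $E_{F'}(\omega_{\lambda,\theta}h_2)\ge1/2$ for all $(\lambda,\theta)$. Thus, for $|t-s'|\le\rho$,
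\[
|t-s'|^2/2\le E_{F'}(r_th_2)\le C|t-s'|^2,\qquad|b(t;h_3)|\le C|t-s'|^2 .
\]
The functions $h^\pm=h_3\mp2(C+1)h_2$ are brackets of order $2$ on the neighbourhood, with $\pm b(t;h^\pm)\ge|t-s'|^2$. Cover $\cW$ by finitely many such neighbourhoods, and at each point use the first that contains it. In case (ii), take the smallest of the corresponding radii. Only finitely many finitely valued functions of $Z$ are involved, which gives the finite partition.

\item Case (iii). With $u=s+\gamma y$, we have $r_{s+\delta}(y)=w(y)A_\delta(u)$, where
\[
A_\delta(u)=\int_0^\delta\frac{G'(u+a)}{G'(u)}\,da .
\]
By log-concavity, the integrand is nonincreasing in $u$ for $a>0$ and nondecreasing for $a<0$. Hence $A_\delta$ is nonincreasing for both signs of $\delta$. Consider the law of $Y$ proportional to $w\,dF$. For the functions \eqref{explicit}, $b(s+\delta;h^-)/E_F(w)$ is the covariance under this law of $A_\delta$ with $Y$. Likewise $b(s+\delta;h^+)/E_F(w)$ is its covariance with the nonincreasing function $Y-E_F\{v(Z)\mid Y\}$. Chebyshev's covariance inequality gives \eqref{bracket} for $\gamma\ge0$, and the reverse signs for $\gamma<0$. Both functions are uniformly bounded and satisfy $E_F\{\dot r(Y-h^\pm)\}=0$, since $\dot r=w$. The order is therefore $2$.\qedhere
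\end{enumerate}
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

We use three lemmas. Let $H$ be a probability measure on finitely many pairs $(t,F')$. Let $P_H$ be the law under which $X$ is uniform and, independently, $(Z,R,RY)$ is drawn from the $H$-mixture of the corresponding observed data laws. Put $\mu_H=\int E_{F'}(Y)\,dH$. Let $\cM(H)$ contain the laws for which $X$ is uniform and $\{t(x),F_x\}$ lies in the support of $H$ for every $x$.

\begin{lemma}\label{l2}
For every estimator and every $n$, $E_{P_H}|\widetilde\mu-\mu_H|\le\sup_{\cM(H)}E|\widetilde\mu-\mu|$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $m$ equal cells, and assign to each an independent draw from $H$. This gives a random member of $\cM(H)$ whose outcome mean converges in probability to $\mu_H$ as $m\to\infty$. After averaging over the draws, the law of the sample agrees with $P_H^n$ on the event that the covariates lie in distinct cells. That event has probability at least $1-n^2/m$. Letting $m\to\infty$ proves the inequality with the loss on the left truncated at any level. Monotone convergence removes the truncation.
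\end{proof}

\begin{lemma}\label{l3}
There is a $c_0>0$ with the following property. Let $H$ be carried by finitely many pairs $(t,F)$ with $|t-s|\le\rho$, and suppose that $r=\int r_t\,dH$ has $\sup|r|\le c_0$.
\begin{enumerate}
\item[(i)] If some estimator has $E|\widetilde\mu-\mu|\le Kn^{-1/2}$ on $\cM_1\cup\cM(H)$ for all $n$, then
\begin{equation}\label{mod}
|E_F(rY)|\le C\|E_F(r\mid Z)\|_{L^2(F)},
\end{equation}
where $C$ depends on $K$ but not on $H$.
\item[(ii)] If $E_F(r\mid Z)=0$ and $E_F(rY)\ne0$, no estimator is uniformly consistent on $\cM_1\cup\cM(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi_s=\pi(Y;s)$ and $\bar r=E_F(r)$, and let $\Delta$ be the norm in \eqref{mod}, so that $|\bar r|\le\Delta\le c_0$. Let $P_1$ have $t(x)=s$ and $dF_x/dF=1+r-\bar r$. For $c_0\le1/4$ it belongs to $\cM_1$, and its outcome mean differs from $\mu_H$ by ${\rm cov}_F(r,Y)$.

Take densities with respect to $F$ on $\{R=1\}$, and with respect to the law of $Z$ under $F$ on $\{R=0\}$. Those of $P_H$ are $\pi_s(1+r)$ and $1-E_F\{\pi_s(1+r)\mid Z\}$. They are bounded away from zero, uniformly in $H$. Those of $P_1$ exceed them by
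\[
-\bar r\pi_s\qquad\text{and}\qquad E_F(r\mid Z)-\bar rE_F(1-\pi_s\mid Z).
\]
Hence $\chi^2(P_1,P_H)\le C_1\Delta^2$. If $\Delta=0$, the two laws coincide, and Lemma \ref{l2} gives both assertions.

Otherwise, with $C_1c_0^2\le1$, take $n=\lfloor(C_1\Delta^2)^{-1}\rfloor$. The inequality $\int\min(dP^n,dQ^n)\ge\exp\{-n\chi^2(P,Q)\}/2$ (Tsybakov, 2009, Lemmas 2.6 and 2.7) and Lemma \ref{l2} give
\[
|{\rm cov}_F(r,Y)|/(2e)\le2Kn^{-1/2}\le C\Delta .
\]
Since $|\bar rE_F(Y)|\le C\Delta$, this proves \eqref{mod}.
\end{proof}

\begin{lemma}\label{l4}
Let $G$ be a real analytic distribution function, let $\gamma\ne0$, and let $h$ be integrable. If $E_F[G(a+\gamma Y)\{Y-h(Z)\}/\pi(Y;s)]$ is constant for $a$ in an interval, then $h$ is a representer.
\end{lemma}

\begin{proof}
The expression equals $\int G(a+\gamma y)\,\nu(dy)$ for the compactly supported signed measure $\nu(dy)=[y-E_F\{h(Z)\mid Y=y\}]F(dy)/\pi(y;s)$. It is real analytic in $a$, so $\int G'(a+\gamma y)\,\nu(dy)=0$ for all $a$. The Fourier transform of the density $G'$ is nonzero near the origin, and that of $\nu$ is entire. Hence $\nu=0$.
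\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\begin{enumerate}
\item Part (i). Given a bracket, $\widehat\mu^\pm$ have variances $O(n^{-1})$ uniformly on $\cM_1\cup\cM_2$. They are unbiased on $\cM_1$. On $\cM_2$ their means lie on either side of $\widehat\mu_\reg=E_F(Y)=\mu$. The argument for Theorem \ref{t1} gives \eqref{udr}.

Conversely, suppose that \eqref{udr} holds. After projecting the estimator onto $\cY$, its risk is at most $Kn^{-1/2}$ for all $n$. Let $\mathcal C$ be the convex hull of $\{r_t:|t-s|\le\rho\}$. It contains $r_s=0$, and \eqref{mod} is homogeneous in $r$, so Lemma \ref{l3} gives \eqref{mod} on all of $\mathcal C$. If $\mathcal B$ is the ball of radius $C$ among square integrable functions of $Z$, this implies
\[
\sup_{r\in\mathcal C}\ \min_{h\in\mathcal B}E_F[r(Y)\{Y-h(Z)\}]\le0 .
\]
The expectation is continuous and affine in each argument, both sets are convex, and $\mathcal B$ is weakly compact. By the minimax theorem (Sion, 1958), the supremum and minimum can be interchanged, which gives $h^-$. The same argument with the opposite sign gives $h^+$.

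\item Part (ii). If $b(t;h)$ vanishes on the ball, use $\widehat E\{U(O;s,h)\}$. Conversely, let an estimator satisfy \eqref{udr} and have a square integrable influence function $\varphi$ at $P^*$. Put $\mu^*=E_F(Y)$. Let $P\in\cM_1\cup\cM_2$ have $t(x)$ and $F_x$ free of $x$, with outcome mean $\mu_P$. Then $dP/dP^*$ is bounded. For $a>0$, let
\[
P_n=P^*+an^{-1/2}(P-P^*),\qquad\mu_n=\mu^*+an^{-1/2}(\mu_P-\mu^*).
\]
By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $n^{1/2}(\widetilde\mu-\mu_n)$ converges under $P_n$ to a normal law with mean $a\{E_P(\varphi)-\mu_P+\mu^*\}$. By Lemma \ref{l2}, its first absolute moment is asymptotically bounded by a constant free of $a$. Hence $E_P(\varphi)=\mu_P-\mu^*$.

Average $\mu^*+\varphi$ over $x$, and write the result as $Ru(Y,Z)+(1-R)h(Z)$. Here $h$ is square integrable. Unbiasedness for all the laws $P\in\cM_1$ just considered implies $\pi_su+(1-\pi_s)h=Y$ almost surely, so this function is $U(O;s,h)$. Unbiasedness for those in $\cM_2$ then gives $b(t;h)=0$.

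\item Part (iii). A representer makes \eqref{bias} vanish. The converse is Lemma \ref{l4}, with the slope held at its working value.\qedhere
\end{enumerate}
\end{proof}

\subsection*{Proof of Theorem \ref{t4}}

Put $u=s_1+s_2y$ and $\Phi_\sigma(u)=\Phi\{u/(1-\sigma^2)^{1/2}\}$. For standard normal $\zeta$, we have $E\{\Phi_\sigma(u+\sigma\zeta)\}=\Phi(u)$. Fix $J\ge1$. Gaussian quadrature gives distinct nodes $\zeta_0,\ldots,\zeta_J$ and positive weights $w_i$ that reproduce the moments of $\zeta$ up to order $2J+1$. For $a\in\mathbb R^J$, let $v_0,\ldots,v_J$ solve the Vandermonde system
\[
\sum_iv_i=0,\qquad\sum_iv_i\zeta_i^j=j!\,a_j\sigma^{J+1-j}\quad(j=1,\ldots,J).
\]
The $v_i$ are linear in $a$, and are $O(\sigma)$ for bounded $a$. For small $\sigma$, the numbers $w_i+v_i$ are therefore probabilities. The curves $\Phi_\sigma(u+\sigma\zeta_i)$ belong to model \eqref{two}, have a common slope, and have parameters within $\rho$ of $s$. Taylor expansion gives, uniformly in $y\in\cY$ and bounded $a$,
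\[
\sum_i(w_i+v_i)\Phi_\sigma(u+\sigma\zeta_i)=\Phi(u)+\sigma^{J+1}\sum_{j=1}^Ja_j\Phi^{(j)}(u)+O(\sigma^{J+2}).
\]
Write the left side as $\Phi(u)(1+r_{\sigma,a})$. Then $r_{\sigma,a}$ is affine in $a$, Lemma \ref{l3} applies to it for small $\sigma$, and
\begin{equation}\label{herm}
\sigma^{-J-1}r_{\sigma,a}\longrightarrow\sum_{j=1}^Ja_j\Phi^{(j)}(u)/\Phi(u)
\end{equation}
uniformly as $\sigma\to0$. As $J$ and $a$ vary, these limits are all the polynomials in $y$ multiplied by the positive function $\Phi'(u)/\Phi(u)$. They are dense in $C(\cY)$.

Suppose that \eqref{udr} holds with $\cM_2$ restricted to constant slopes. By homogeneity and \eqref{herm}, inequality \eqref{mod} holds for all $r\in C(\cY)$, with one constant. The map $E_F(r\mid Z)\mapsto E_F(rY)$ is then a well-defined bounded linear functional. The Riesz theorem gives a square integrable $h$ with $E_F\{r(Y)h(Z)\}=E_F\{r(Y)Y\}$ for all continuous $r$. This $h$ is a representer, a contradiction.

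If $Z$ has finitely many levels, let $e_1,\ldots,e_k$ be a basis of the span of the functions $\pr_F(Z=z\mid Y)$. As there is no representer, $e_1,\ldots,e_k,Y$ are linearly independent. Put $\Lambda(r)=\{E_F(re_1),\ldots,E_F(re_k),E_F(rY)\}$. By density, for some $J$ the map $\Lambda$ takes the limits in \eqref{herm} onto $\mathbb R^{k+1}$. The affine maps $a\mapsto\sigma^{-J-1}\Lambda(r_{\sigma,a})$ thus converge to a linear surjection. For small $\sigma$ they take the value $(0,\ldots,0,1)$ at a point $a$ that stays bounded as $\sigma\to0$. Lemma \ref{l3}(ii) completes the proof. \qed

\subsection*{Proof of Theorem \ref{t5}}

\begin{enumerate}
\item The upper bound. Uniqueness of $h_0$ means that the matrix with entries $E_F\{r^{(j)}1(Z=z)\}$ is nonsingular. There is thus a basis $g_1,\ldots,g_L$ of the functions of $Z$ such that
\begin{equation}\label{exp}
\begin{split}
T_j(\delta)&:=E_F(r_{s+\delta}g_j)=\delta^j+O(|\delta|^{L+1}),\\
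B(\delta)&:=E_F\{r_{s+\delta}(Y-h_0)\}=\kappa\delta^{L+1}+O(|\delta|^{L+2}),
\end{split}
\end{equation}
with $\kappa\ne0$. For $h^\pm=h_0\mp g_q$ we get $b(s+\delta;h^\pm)=\pm\delta^q+O(|\delta|^{L+1})$. Since $q$ is even and $q\le L$, this is a bracket of order $q$ for small $\rho$. Apply Theorems \ref{t1} and \ref{t3}(i).

\item The term $\min(\epsilon^q,\eta)$. Let $H_0$ be uniform on the points $\delta_i=i\epsilon/q$ $(i=0,\ldots,q)$, and let $r_0=\int r_{s+\delta}\,dH_0(\delta)$, which is $O(\epsilon)$. Repeat the construction \eqref{exp} with $dF$ replaced by $dF/(1+r_0)$, keeping the same notation. For small $\epsilon$ the matrix remains nonsingular, the remainders are uniform in $\epsilon$, and $\kappa$ stays away from zero. Fix $\delta_*\in(0,\rho]$, independent of $\epsilon$, so small that $T_L(\pm\delta_*)$ and $B(\pm\delta_*)$ are within a factor of two of their leading terms.

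Put $T_0=1$. The matrix $\{\epsilon^{-j}T_j(\delta_i)\}_{i,j=0}^q$ tends to a nonsingular Vandermonde matrix as $\epsilon\to0$. Hence there are signed measures $\nu^\pm$ that annihilate $T_0,\ldots,T_q$, and consist of a unit mass at $\pm\delta_*$ and masses of size $O(\epsilon^{-q})$ at the $\delta_i$. If $\psi(\delta)=O(|\delta|^{q+1})$, then
\[
\int\psi\,d\nu^\pm=\psi(\pm\delta_*)+O(\epsilon).
\]
For even $L$, put $\nu=\nu^+$. For odd $L=q+1$, the values $T_L(\pm\delta_*)$ have opposite signs and the values $B(\pm\delta_*)$ have the same sign. In that case put $\nu=\nu^++a\nu^-$, with the bounded positive $a$ that makes $\int T_L\,d\nu=0$. In both cases $\nu$ annihilates $T_0,\ldots,T_L$, and $|\int B\,d\nu|\ge c$.

Also $\int|\delta|^{q+1}\,d|\nu|=O(1)$, so by \eqref{exp} the first $q$ moments of $\nu$ are bounded. Taylor expansion then shows that $r_\nu=\int r_{s+\delta}\,d\nu$ is bounded uniformly in $\epsilon$.

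Take $\tau=c_1\min(\epsilon^q,\eta)$ with $c_1$ small, so that $H_1=H_0+\tau\nu$ is a probability measure. Define
\[
dF'/dF=1+\tau r_\nu/(1+r_0).
\]
Because $\nu$ annihilates $T_1,\ldots,T_L$, the measure $F'$ is a probability law with the same distribution of $Z$ as $F$. Moreover $\|F'-F\|_1\le\eta$, and the means of $Y$ differ by $\tau\int B\,d\nu$. Compare the $H_1$-mixture of the pairs $(s+\delta,F)$ with the $H_0$-mixture of the pairs $(s+\delta,F')$. Both have density $\pi_s(1+r_0+\tau r_\nu)$ with respect to $F$ on $\{R=1\}$, and they have the same distribution of $Z$. Their observed data laws therefore coincide. By Lemma \ref{l2}, an estimator that is uniformly consistent on $\cM_2$, projected onto $\cY$, converges to $E_F(Y)$ under this law. Applying the lemma to the second mixture shows that its limiting maximal risk on $\mathcal N(\epsilon,\eta)$ is at least $c\tau$.

\item The term $\epsilon\eta$. Let $\xi=Y-E_F(Y\mid Z)$. This is not almost surely zero, since otherwise $h_0(Z)=Y$ would solve the equation for $j=L+1$. Put $\pi_\pm=\pi(Y;s\pm\epsilon)$, $\bar\pi=(\pi_++\pi_-)/2$ and
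\[
\phi=\frac{2c_2\epsilon\eta\,\xi\bar\pi}{\pi_+-\pi_-}.
\]
Since $r^{(1)}>0$, we have $|\phi|\le Cc_2\eta$ for small $\epsilon$. Give probability $\{1\pm E_F(\phi)\}/2$ to the pair consisting of $s\pm\epsilon$ and the law proportional to $(1\pm\phi)\,dF$. Compare this with the mixture that gives equal probabilities to $s\pm\epsilon$, both with the law $(1+c_2\epsilon\eta\xi)\,dF$. For small $c_2$, all four pairs satisfy the constraints of $\mathcal N(\epsilon,\eta)$. Both mixtures have density $\bar\pi(1+c_2\epsilon\eta\xi)$ on $\{R=1\}$, and they have the same distribution of $Z$. Their means differ by $c_2\epsilon\eta E_F(\xi^2)$. By Lemma \ref{l2}, every estimator has maximal risk at least half of this. Together with step 2, this proves part (ii). \qed
\end{enumerate}

\subsection*{The rank condition of Theorem \ref{t5}}

The condition can be met for every $L$ in the logistic model \eqref{one}, when $\gamma\ne0$ and $Y$ has infinite support. There $r^{(j)}$ is $1-\pi_s$ times a polynomial of degree $j-1$ in $\pi_s$. Hence $e\mapsto\Lambda(e)=\{E_F(r^{(j)}e)\}_{j=1}^{L+1}$ maps the bounded functions of $Y$ onto $\mathbb R^{L+1}$. The first coordinate of $\Lambda(1)$ is positive. The vectors $\Lambda(1)$ and $\Lambda(Y)$ are not proportional, because $\pi_s$ is strictly monotone in $Y$. Choose a hyperplane through the origin that contains $\Lambda(1)$ but neither $\Lambda(Y)$ nor the last coordinate vector. It is the image of an $L$-dimensional space of bounded functions containing the constants. This space has a basis of positive functions that sum to one, and these can be taken as $\pr(Z=z\mid Y)$.

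\section*{References}
\begingroup
\small\parindent=0pt\parskip=3pt

Balakrishnan, S., Kennedy, E. H. \& Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bang, H. \& Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} \textbf{61}, 962--973.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. \& Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Cai, T. T. \& Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics} \textbf{32}, 552--576.

Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} \textbf{52}, 865--872.

D'Haultfoeuille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} \textbf{154}, 1--15.

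Donoho, D. L. \& Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} \textbf{19}, 633--667.

Dorn, J., Guo, K. \& Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} \textbf{120}, 331--342.

Jin, J. \& Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Juditsky, A. \& Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Information and Inference} \textbf{9}, 423--453.

Lewbel, A., Choi, J. Y. \& Zhou, Z. (2023). Over-identified doubly robust identification and estimation. \emph{Journal of Econometrics} \textbf{235}, 25--42.

Li, W., Miao, W. \& Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society, Series B} \textbf{85}, 913--935.

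Mackey, L., Syrgkanis, V. \& Zadik, I. (2018). Orthogonal machine learning: power and limitations. In \emph{Proceedings of the 35th International Conference on Machine Learning}.

Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J. \& Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS Journal of Data Science} \textbf{1}. arXiv:1509.02556.

Miao, W. \& Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. \emph{Biometrika} \textbf{103}, 475--482.

Robins, J. M. \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} \textbf{16}, 285--319.

Robins, J. M. \& Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer'' by P. J. Bickel and J. Kwon. \emph{Statistica Sinica} \textbf{11}, 920--936.

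Rotnitzky, A., Smucler, E. \& Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} \textbf{108}, 231--238.

Scharfstein, D. O., Rotnitzky, A. \& Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models (with discussion). \emph{Journal of the American Statistical Association} \textbf{94}, 1096--1146.

Severini, T. A. \& Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics} \textbf{170}, 491--498.

Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} \textbf{8}, 171--176.

Testa, L., Chiaromonte, F. \& Roeder, K. (2025). Rescuing double robustness: safe estimation under complete misspecification. arXiv:2509.22446.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. New York: Springer.

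van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge: Cambridge University Press.

Wang, S., Shao, J. \& Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica} \textbf{24}, 1097--1116.

Wang, Z. \& Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. \emph{Biometrika} \textbf{90}, 765--775.

Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.

Zhao, J. \& Ma, Y. (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. \emph{Journal of the American Statistical Association} \textbf{117}, 1916--1930.

Zhao, J. \& Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. \emph{Journal of the American Statistical Association} \textbf{110}, 1577--1590.

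\endgroup
\end{document}
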